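\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{define}{Definition}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vol}{\operatorname{Vol}}

\title{Minimax-Optimal Long-Horizon Exploration in Monte Carlo Tree Search through Multiscale Occupancy Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Volume-MCTS, due to Schramm and Boularias, brings the Voronoi bias of motion planning to Monte Carlo tree search (MCTS). Its exploration guarantee is quadratic in the length $L$ of a controllable trajectory. We change the reference measure in its objective and obtain a search algorithm, \emph{Sweep-MCTS}, that needs $O(\log^2 L)$ expansions under the same regularization schedule and $O(\log L)$ under a constant one. The algorithm is given neither the width of the trajectory nor the probability of following it. For every schedule and fixed dimension, we prove a lower bound that matches in the horizon, width, action probability and confidence. We also show that Voronoi bias cannot attain these rates, and that a margin used implicitly in the earlier proof is necessary: without it, every planner can need exponential time.
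\end{abstract}

\section{Introduction}

A tree search that must discover a long sequence of actions has to recognize when different branches reach similar states. \citet{SB} do this by regularizing the state occupancy measure of MCTS. Their exploration theorem concerns a trajectory of length $L$ in $d$ dimensions, along which a random action moves from one $\delta$-ball to the next with probability at least $q$. With regularization coefficient $\lambda_t=c/\sqrt t$, it gives a hitting time of order $(L/(q\delta^d))^2$. Rapidly-exploring Random Trees (RRT) ignore rewards, and the corresponding argument for them gives $L/(q\delta^d)$ \citep{Kleinbort}. Both bounds pay for a search of the whole space at every step of the trajectory. We show that it is enough to pay $\log L$ times, and that no planner can pay less (Table~\ref{tab}).

This paper makes four contributions.
\textbf{(1)} We show that the earlier theorem needs a margin condition that its proof uses but its statement omits. With a margin, we prove a corrected bound for Voronoi bias and show that its dependence on $L$ is tight.
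\textbf{(2)} We introduce Sweep-MCTS and prove that it replaces $L$ by $\log L$, with the same guarantee on the value of the nodes it expands (Theorem~\ref{thm:main}). The result uses k-d cells directly, and covers stochastic transitions and regions of any shape.
\textbf{(3)} We prove a matching lower bound, including the factor $\log L$, for all planners with that value guarantee (Theorem~\ref{thm:lower}).
\textbf{(4)} We replace the volume of the space by the covering number of the reachable set, and show that this stronger form of adaptation costs exactly one more logarithmic factor (Theorem~\ref{thm:metric}).

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & $\lambda_t=c/\sqrt t$ & Constant $\lambda_t$, or no rewards\\
\midrule
Earlier bounds (Voronoi bias) & $L^2/(q\delta^d)^2$ & $L/(q\delta^d)$\\
Sweep-MCTS & $(\log L)^2/(q\delta^d)^2$ & $(\log L)/(q\delta^d)$\\
Lower bound & $(\log L)^2/(q\delta^d)^2$ & $(\log L)/(q\delta^d)$\\
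\bottomrule
\end{tabular}
\caption{Order of the number of expansions at constant confidence, for fixed $d$, margin proportional to $\delta$, and $\log(1/\delta)\lesssim L\lesssim\delta^{-d}$.}
\label{tab}
\end{table}

\section{Definitions}

Unless stated otherwise, the state space of the Markov Decision Process (MDP) is $S=[0,1]^d$. Let $\B_r(s)$ be the closed Euclidean ball of radius $r$ about $s$, and $|\B_r|$ its volume. The action space carries a probability measure from which our algorithms sample. In all lower bounds it is $[0,1]$ with Lebesgue measure.

\textbf{Node expansion:}
A \emph{planner} starts with a root node at state $s_0$. At step $t=1,2,\dots$ it chooses a node $n_t$ and an action, calls the simulator, and adds the resulting state as a child of $n_t$. Both choices may be random and may depend on the past. A set is \emph{reached} when it contains the state of a node.

\textbf{Values and the exploration clock:}
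Before step $t$, each node has a value estimate $\V_t(n)\in[0,\Delta]$, which may depend on the past in any way. For rewards in $[0,1]$ and discount $\gamma$, take $\Delta=1/(1-\gamma)$. Given a deterministic schedule $\lambda_t>0$, let
\[
\kappa_t=\frac{\lambda_t}{\lambda_t+\Delta},\qquad \Lambda(N)=\sum_{t=1}^N\kappa_t .
\]
We call $\Lambda$ the \emph{exploration clock}. A planner is \emph{$\lambda$-greedy} if, for every MDP, all value estimates and all $t$,
\[
\E[\V_t(n_t)\mid\text{past}]\ge\max_n\V_t(n)-\lambda_t .
\]
When $\Delta=0$, every planner is $\lambda$-greedy and $\Lambda(N)=N$.

\textbf{Cells:}
The only cell of depth $0$ is $S$. A cell of depth $\ell$ is halved along coordinate $1+(\ell\bmod d)$ into two disjoint cells of depth $\ell+1$. For $0<\varepsilon\le1$, let $\ell(\varepsilon)$ be the first depth whose cells have diameter at most $\varepsilon$. The number of these cells is
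\[
M=2^{\ell(\varepsilon)},\qquad \varepsilon^{-d}\le M\le(2\sqrt d/\varepsilon)^d .
\]

\section{Background}

Our algorithm combines visit counts, subdivision of the state space, and the regularized view of MCTS. We review these in turn.

\subsection{Count-Based Exploration}
Treating a state as known after a fixed number of visits is a standard device \citep{Rmax}, which \citet{KKL} extend to metric spaces through covering numbers. Go-Explore \citep{GoExplore} resets a simulator to rarely visited cells, and \citet{Carlson} analyzes such methods through a floor on each cell's selection probability. If the right cell size is given, a logarithmic dependence on $L$ follows from the known-state argument and a union bound. We do not claim that observation as new. Our upper bound shows that all cell sizes and visit thresholds can be served together at constant overhead. For comparison, the universal restart schedule of \citet{Luby} pays a logarithmic factor for an unknown threshold.

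\subsection{Sampling-based Motion Planning}
\citet{Kleinbort} analyze RRT by advancing along a chain of balls, and \citet{Morere} bring that analysis to reinforcement learning. When straight-line steering is available, \citet{Anand} show that RRT with step $\varepsilon$ covers the cube in time $\Theta(\varepsilon^{-d}\log(1/\varepsilon))$. Without steering, \citet{Deshpande} obtain near-optimal trajectories for differentially flat systems with trees of size polynomial in the horizon. The planners closest to ours are PDST \citep{PDST} and KPIECE \citep{KPIECE}, which direct expansion using subdivisions or multilevel grids. We know of no minimax rates for them.

\subsection{MCTS as Regularized Policy Optimization}
Finite-time results for continuous MCTS mostly concern value estimation \citep{Mao,Dam}. \citet{Grill} interpret MCTS selection as regularized policy optimization, and \citet{SB} move the regularizer to the state occupancy measure. Up to an additive constant, their Volume-MCTS objective for a distribution $\rho$ over nodes is
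\begin{equation}\label{eq:obj}
\mathcal L_t(\rho)=\sum_n\rho(n)\V_t(n)+\lambda_t\sum_n w_t(n)\ln\rho(n),
\end{equation}
where $w_t(n)=\Vol(n)$ is the volume of the region assigned to $n$. The node $n_t$ is drawn from the maximizer. Their analysis uses Voronoi regions, and we follow them in calling that version \emph{Voronoi-Volume-MCTS}. Nodes at the same state share one region.

\section{The Limits of Voronoi Bias}

\subsection{Controllability Needs a Margin}

\begin{define}
\textbf{Controllability with a margin.}
A trajectory $s_0,\dots,s_L$ of a deterministic MDP is $(\delta,q)$-controllable with margin $\varepsilon\in[0,\delta]$ if, for each $i<L$, there is a set of actions of measure at least $q$ that takes every state of $\B_\delta(s_i)$ into $\B_{\delta-\varepsilon}(s_{i+1})$.
\end{define}

Margin $0$ is the $\delta$-controllability of \citet{SB}, who write $q=\sigma\delta^{d_A}$. Put $u=c(1-\gamma)$. Their Theorem~3 bounds the probability of reaching $\B_\delta(s_L)$ in $N$ steps from below by the distribution function of a Gamma$(L,1)$ variable at $\frac12|\B_{\delta/5}|qu(\sqrt N-u)$. By Markov's inequality, this is at least $1/2$ once
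\begin{equation}\label{eq:old}
N\ge\Bigl(u+\frac{4L}{uq|\B_{\delta/5}|}\Bigr)^2 .
\end{equation}
Their Voronoi volume lemma requires a node in $\B_{2\delta/5}(s_i)$, but it is applied to a node known only to lie in $\B_\delta(s_i)$. The argument therefore uses margin $3\delta/5$. Some such condition is unavoidable.

\begin{prop}\label{prop:nomargin}
Let $d\ge2$, $L\ge2$ and $\delta=1/(8(L+1))$. For every planner and every $N$, there is an MDP with a $(\delta,\frac12)$-controllable trajectory of margin $0$, whose balls are disjoint and contained in $S$, such that $\B_\delta(s_L)$ is reached in $N$ steps with probability at most $N2^{-L}$.
\end{prop}

\textbf{Proof}: We place all binary action histories of length $i$ on a circle, so that $\B_\delta(s_i)$ contains only one of them. See Appendix~\ref{app:nomargin}.

For $u=1$ and these parameters, the threshold in \eqref{eq:old} is $O(L^{2d+2})$. Hence the earlier theorem is false at margin $0$ for large $L$.

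\subsection{The Rate of Voronoi Bias}

Any positive margin restores a guarantee for the unmodified algorithm.

\begin{prop}\label{prop:vorup}
Consider a $(\delta,q)$-controllable trajectory of length $L$ with margin $\varepsilon>0$, whose balls lie in $S$. Let
\[
v=2^{-d}|\B_\delta|\bigl(1-(1-\varepsilon/\delta)^2\bigr)^{(d-1)/2}.
\]
If $qv\Lambda(N)\ge\max\{2L,8\ln(1/\eta)\}$, then Voronoi-Volume-MCTS reaches $\B_\delta(s_L)$ in $N$ steps with probability at least $1-\eta$.
\end{prop}

At margin $3\delta/5$ we have $v>2^d|\B_{\delta/5}|$, so the volume factor improves. The factor $L$ cannot be improved for this algorithm.

\begin{prop}\label{prop:vorlow}
Let $b$ be an integer with $1\le b<\lfloor1/(9\varepsilon)\rfloor^d$, and let $L=(2d+1)b+1$. For every $q\in(0,1]$, there are value estimates and an MDP with an $(\varepsilon,q)$-controllable trajectory of length $L$ and margin $\varepsilon$, such that Voronoi-Volume-MCTS reaches $\B_\varepsilon(s_L)$ in $N$ steps with probability at most $2q(3\varepsilon)^d\Lambda(N)/b$.
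\end{prop}

\textbf{Proof}: Both propositions are proved in Appendix~\ref{app:vor}.

The case $\Delta=0$ of Proposition~\ref{prop:vorlow} is RRT with random actions. The obstacle is that a Voronoi region keeps its volume however often its node has been expanded without result.

\section{Sweep-MCTS Algorithm}

Sweep-MCTS keeps objective \eqref{eq:obj} and moves half of the reference weight to cells that have not used up a quota of expansions. It runs in phases $p=0,1,2,\dots$. Phase $p$ consists of stages $(p,\ell)$ for $\ell=p,p-1,\dots,0$, so it passes from fine cells to coarse ones. In stage $(p,\ell)$, each depth-$\ell$ cell has quota $2^{p-\ell}$, which is $2^p$ times its volume.

A node is \emph{active} if the count of its depth-$\ell$ cell is below the quota. An expansion is \emph{charged} if its node was active. The \emph{count} of a cell is the number of charged expansions made from it during the current phase. A stage ends when no node is active. We use the weights
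\begin{equation}\label{eq:w}
w_t=\tfrac12\Vol+\tfrac12\nu_t ,
\end{equation}
where $\nu_t$ is any distribution on the active nodes and $\Vol$ comes from any partition of $S$ among the nodes.

The order of the stages matters. When two cells merge, their counts add and their quotas add. Work done at fine scales is thus credited in full at coarse scales, and all $p+1$ stages of a phase together use at most $2^p$ charged expansions.

\subsection{Guarantees}

Our guarantee needs neither balls nor a nominal trajectory.

\begin{define}
\textbf{Corridor.}
Borel sets $C_0,\dots,C_L$, with $L\ge1$ and $s_0\in C_0$, form an $(\varepsilon,q)$-corridor if the following holds for each $i<L$. Whenever a node in $U_i=\{x:\operatorname{dist}(x,C_i)\le\varepsilon\}$ is expanded with a sampled action, its child lies in $C_{i+1}$ with probability at least $q$, given the past and the chosen node.
\end{define}

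A $(\delta,q)$-controllable trajectory with margin $\varepsilon$ gives the corridor $C_i=\B_{\delta-\varepsilon}(s_i)$. Corridors also allow the useful actions to vary with the state, the action sampler to change over time, and the transitions to be random. Even margin $0$ gives a corridor if the child state always has density at most $\bar f$. Indeed, a boundary shell of thickness $\varepsilon$ has probability at most $\bar f d|\B_\delta|\varepsilon/\delta$, so $\varepsilon=q\delta/(2d\bar f|\B_\delta|)$ gives an $(\varepsilon,q/2)$-corridor.

\begin{thm}\label{thm:main}
Sweep-MCTS is $\lambda$-greedy. For every $(\varepsilon,q)$-corridor $C_0,\dots,C_L$ and every $\eta\in(0,1)$, it reaches $C_L$ in $N$ steps with probability at least $1-\eta$ whenever
\[
\Lambda(N)\ \ge\ K_*:=16M\left\lceil\frac1q\ln\frac{2\min\{L,M\}}{\eta}\right\rceil .
\]
The algorithm does not depend on $\varepsilon$, $q$, $L$ or $\eta$.
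\end{thm}

\textbf{Proof}: Let $k$ be the integer given by the ceiling. Within $4Mk$ charged expansions there is a moment at which every occupied cell of depth $\ell(\varepsilon)$ has been expanded $k$ times. If $C_L$ is still unreached, some step of the corridor has failed $k$ times in a row. The full proof is in Appendix~\ref{app:main}.

\begin{cor}\label{cor}
With $\lambda_t=c/\sqrt t$, $\Delta=1/(1-\gamma)$ and $u=c(1-\gamma)$, it suffices that
$N\ge\max\{2K_*,4K_*^2/u^2\}$.
With $\lambda_t\ge\Delta$ for all $t$, it suffices that $N\ge2K_*$.
\end{cor}

\textbf{Proof}: In the first case $\Lambda(N)\ge uN/(u+\sqrt N)\ge\frac12\min\{N,u\sqrt N\}$. In the second, $\Lambda(N)\ge N/2$. \qed

For $\varepsilon=3\delta/5$ and fixed $d$, Corollary~\ref{cor} replaces $L$ in \eqref{eq:old} by $\log L$. The next theorem shows that this is optimal.

\begin{thm}\label{thm:lower}
For each $d$ there is $c_d>0$ with the following property. Let $0<\varepsilon\le\frac1{12}$, $0<q\le\frac18$, $0<\eta\le\frac14$ and $L\ge2\log_2M$, and fix any $\Delta\ge0$ and any schedule. Suppose a $\lambda$-greedy planner reaches $\B_\varepsilon(g)$ in $N$ steps with probability at least $1-\eta$, for all value estimates, whenever the MDP has an $(\varepsilon,q)$-controllable trajectory from $s_0$ to $g$ with margin $\varepsilon$ and length at most $L$. Then
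\[
\Lambda(N)\ \ge\ c_d\,\frac Mq\ln\frac{\min\{L,M\}}{\eta}.
\]
This holds even if the planner knows $\varepsilon,q,L,g$ and chooses its actions adaptively.
\end{thm}

\textbf{Proof}: The term $\ln(1/\eta)$ comes from hiding one exit among $\Omega(M)$ states. For the horizon term we hide the goal in a critical branching forest. There, missing even a small fraction of the edges cuts off most of the forest, so the planner must retry apparent dead ends many times. See Appendix~\ref{app:lower}. \citet{Ferber} earlier used Galton--Watson trees in a query lower bound for finding long paths in random graphs.

For $\lambda_t=c/\sqrt t$ we have $\Lambda(N)\le\min\{N,2u\sqrt N\}$. Both terms in Corollary~\ref{cor} are therefore necessary. In particular, the square is a cost of that greediness requirement, whatever algorithm is used.

\subsection{Tree Search Algorithm}

Algorithm~\ref{alg} lists the procedure. The inner loop terminates because every node is active when a phase begins. As in \citet{SB}, one can sample from $\rho_t$ by descending from the root, entering each child subtree or stopping at the current node in proportion to its $\rho_t$-mass. Our bounds count simulator calls.

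\begin{algorithm}[h]
\caption{Sweep Monte Carlo Tree Search}\label{alg}
\begin{algorithmic}[1]
\STATE $p\leftarrow0$; $\ell\leftarrow0$; set all counts to $0$;
\FOR{$t=1,2,\dots$}
\WHILE{every depth-$\ell$ cell containing a node has count at least $2^{p-\ell}$}
\IF{$\ell>0$}
\STATE $\ell\leftarrow\ell-1$; give each depth-$\ell$ cell the sum of the counts of its halves;
\ELSE
\STATE $p\leftarrow p+1$; $\ell\leftarrow p$; set all counts to $0$;
\ENDIF
\ENDWHILE
\STATE Draw $n_t$ from a maximizer $\rho_t$ of \eqref{eq:obj} with weights \eqref{eq:w};
\STATE If $n_t$ is active, add $1$ to the count of its depth-$\ell$ cell;
\STATE Expand $n_t$ with a sampled action and update the value estimates;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Extension to Metric Spaces and Small Reachable Sets}

The reachable states may fill only a small part of $S$. Let $S$ now be any separable metric space, and let $m(\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$ that cover the states reachable from $s_0$.

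Define the \emph{$k$-novelty} of a node as the distance from its state to the $k$-th nearest state at which an earlier expansion was made, counted with multiplicity. It is infinite before $k$ expansions have been made. This score resembles the intrinsic reward of \citet{Seo}. In the \emph{nearest-neighbor variant}, phase $p$ has stages $j=0,\dots,p$, each lasting $2^p$ charged expansions. The active nodes in stage $j$ are those of greatest $2^j$-novelty, and $w_t$ is any distribution giving them total weight at least $1/2$.

\begin{thm}\label{thm:metric}
For an $(\varepsilon,q)$-corridor of length $L$ and $\eta\in(0,1)$, let $K=m(\varepsilon)\lceil q^{-1}\ln(2L/\eta)\rceil$.
\begin{enumerate}
\item The nearest-neighbor variant is $\lambda$-greedy, and it reaches $C_L$ in $N$ steps with probability at least $1-\eta$ whenever $\Lambda(N)\ge32K\log_2(8K)$.
\item Let $f$ be nondecreasing. Suppose one planner reaches $C_L$ in $f(K)$ steps with probability at least $1-\eta$, for all deterministic MDPs on $[0,1]$, all corridors for uniformly sampled actions, and all $\eta$. Then $f(K)=\Omega(K\log K)$.
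\end{enumerate}
\end{thm}

\textbf{Proof}: See Appendix~\ref{app:metric}.

\section{Conclusion}

For fixed dimension and in the range of Theorem~\ref{thm:lower}, the exploration clock needed to traverse a corridor is
\[
\Theta\Bigl(\frac{1}{q\varepsilon^{d}}\log\frac{\min\{L,\varepsilon^{-d}\}}{\eta}\Bigr).
\]
An occupancy-regularized search attains this without knowing the parameters, while Voronoi bias is linear in $L$ on the same clock. Our constants are not sharp in $d$, and we do not determine the best rate for Euclidean balls whose margin is much smaller than their radius. The results are theoretical, and we have not evaluated Sweep-MCTS experimentally.

\appendix

\section{Proofs}

\subsection{Background review}

The first lemma extends the closed-form solution of \citet{SB} to weights that may vanish, with $0\ln0=0$. The second is a standard Chernoff bound. We also use $1-\theta\ge e^{-2\theta}$ for $0\le\theta\le1/2$.

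\begin{lem}\label{lem:kkt}
Let $w_t$ be a probability vector and let $\rho_t$ maximize \eqref{eq:obj}. Put $\alpha=\lambda_t+\sum_n\rho_t(n)\V_t(n)$. Then $\alpha\ge\max_n\V_t(n)$ and $\rho_t(n)(\alpha-\V_t(n))=\lambda_tw_t(n)$ for all $n$. Consequently, sampling from $\rho_t$ is $\lambda$-greedy, and $\rho_t(n)\ge\kappa_tw_t(n)$.
\end{lem}

\begin{proof}
A maximizer exists by upper semicontinuity, and it is positive wherever $w_t$ is. The KKT conditions give a multiplier $\alpha$ with $\V_t(n)+\lambda_tw_t(n)/\rho_t(n)=\alpha$ if $\rho_t(n)>0$, and $\V_t(n)\le\alpha$ otherwise. This yields the stated inequality and identity, and summing the identity over $n$ identifies $\alpha$. The inequality is $\lambda$-greediness. Finally, $\alpha-\V_t(n)\le\lambda_t+\Delta$.
\end{proof}

\begin{lem}\label{lem:chernoff}
Let $X_1,\dots,X_N$ be adapted indicators with $\E[X_t\mid\text{past}]\ge p_t$ for deterministic $p_t\in[0,1]$. If $P=\sum_tp_t$, then $\Pr(\sum_tX_t\le P/2)\le e^{-P/8}$.
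\end{lem}

\begin{proof}
Successive conditioning gives $\E\,2^{-\sum_tX_t}\le\prod_t(1-p_t/2)\le e^{-P/2}$. By Markov's inequality, the probability is at most $2^{P/2}e^{-P/2}\le e^{-P/8}$.
\end{proof}

\textbf{Site MDPs.}
Several constructions use the $Z=\lfloor1/(3\varepsilon)\rfloor^d$ points whose coordinates have the form $3\varepsilon(j+\frac12)$, $0\le j<\lfloor1/(3\varepsilon)\rfloor$. We call these \emph{sites}. Their $\varepsilon$-balls are disjoint and lie in $S$. We specify transitions from sites to sites, and give every state in a site's ball the same next state as that site. Where no transition is specified, a site's ball maps to the site, and states outside the balls are absorbing. A path of sites whose edges have action measure at least $q$ is then $(\varepsilon,q)$-controllable with margin $\varepsilon$. Rewards are zero. The value estimate is $\Delta$ at the root node and $0$ at all other nodes.

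\subsection{Necessity of a margin}\label{app:nomargin}

\begin{proof}[Proof of Proposition~\ref{prop:nomargin}]
Let $o_i=((8i+4)\delta,\frac12,\dots,\frac12)$ for $0\le i\le L$. Put $s_0=x_\emptyset=o_0$ and $s_L=o_L$. For the binary words $z$ of lengths $1,\dots,L-1$, choose distinct unit vectors $e_z$ and put $x_z=o_{|z|}+\delta e_z$.

Given a secret word $\omega\in\{0,1\}^L$, write $\omega[i]$ for its prefix of length $i$. For $0<i<L$, let $s_i=o_i+(2-\zeta)\delta e_{\omega[i]}$. Distinct unit vectors satisfy $\|e-2e'\|>1$. Hence, for small $\zeta>0$, the ball $\B_\delta(s_i)$ contains $x_{\omega[i]}$ in its interior and contains no other $x_z$. Each ball lies within $3\delta$ of $o_i$, so the balls are disjoint and lie in $S$.

Read an action $a$ as the letter $j=0$ if $a<1/2$ and $j=1$ otherwise. If $|z|<L-1$, it takes $x_z$ to $x_{zj}$. If $|z|=L-1$, it takes $x_z$ to $s_L$ when $zj=\omega$, and to $x_z$ otherwise. For $i<L$, all states in $\B_\delta(s_i)$ have the same next state as $x_{\omega[i]}$. The remaining states are absorbing. Finally, for one secret action $a^*$, redefine the transition from $s_i$ to be $s_{i+1}$ for each $i<L$. All rewards and value estimates are zero.

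The action $a^*$ makes $s_0,\dots,s_L$ a trajectory. Actions with letter $\omega_{i+1}$ take all of $\B_\delta(s_i)$ into $\B_\delta(s_{i+1})$, so the trajectory is $(\delta,\frac12)$-controllable.

Draw $\omega$ and $a^*$ independently and uniformly, and fix the planner's randomness. Consider its first $N$ queries when $a^*$ and the exit to $s_L$ are disabled. These queries do not depend on the secrets. The true run agrees with this run unless some query uses $a^*$ at the root or spells $\omega$. The first event has probability $0$, and the second has probability at most $N2^{-L}$. Averaging over the planner's randomness shows that some choice of secrets has the required property.
\end{proof}

\subsection{Voronoi bias}\label{app:vor}

\begin{proof}[Proof of Proposition~\ref{prop:vorup}]
We follow the chain-of-balls argument of \citet{Kleinbort}, with an ellipsoid in place of their inner ball. Suppose a node has state $x$ with $r=\|x-s_i\|\le\delta-\varepsilon$. Let
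\[
E=\{y:\|y-x\|+\|y-s_i\|\le\delta\}\subseteq\B_\delta(s_i).
\]
If $y\in E$ and $z\notin\B_\delta(s_i)$, then $\|y-z\|>\delta-\|y-s_i\|\ge\|y-x\|$. So every nearest node to $y$ lies in $\B_\delta(s_i)$. The ellipsoid $E$ has one semi-axis $\delta/2$ and $d-1$ semi-axes $\sqrt{\delta^2-r^2}/2$, so its volume is at least $v$.

Track the largest $i$ for which $\B_{\delta-\varepsilon}(s_i)$ is reached. Let $X_t=1$ if this index increases at step $t$ or already equals $L$. By Lemma~\ref{lem:kkt}, $\E[X_t\mid\text{past}]\ge\kappa_tvq$. Lemma~\ref{lem:chernoff} gives $\sum_tX_t\ge L$ with probability at least $1-\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vorlow}]
The sites contain $\lfloor1/(9\varepsilon)\rfloor^d$ disjoint blocks of shape $3\times\dots\times3$. Put $s_0$ and $s_L$ in one block. Between them, the path passes through $b$ other blocks. In each, it visits the $2d$ axis neighbors of the center and then the center. Actions in $[0,q]$ advance along the path.

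When a center is reached, all its axis neighbors have been reached. The nodes at the center then have total Voronoi volume at most $(3\varepsilon)^d$, and they have value $0$. In Lemma~\ref{lem:kkt}, $\alpha\ge\max\{\lambda_t,\Delta\}\ge(\lambda_t+\Delta)/2$. These nodes are therefore selected with total probability at most $2\kappa_t(3\varepsilon)^d$.

Say that a center is \emph{passed} when its successor is first reached. At any time, at most one center is reached but not passed. Thus the expected number passed in $N$ steps is at most $2q(3\varepsilon)^d\Lambda(N)$. Reaching $s_L$ requires passing all $b$, and Markov's inequality completes the proof.
\end{proof}

\subsection{Exploration efficiency}\label{app:main}

Fix a corridor and an integer $k\ge1$. For $i<L$ and a Borel set $W\subseteq U_i$, let $F(W,i)$ be the event that at least $k$ expansions are made from $W$ and the first $k$ of them all miss $C_{i+1}$. Conditioning successively at these expansions gives
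\begin{equation}\label{eq:fail}
\Pr(F(W,i))\le(1-q)^k\le e^{-qk}.
\end{equation}

\begin{lem}\label{lem:budget}
Phase $p$ of Sweep-MCTS contains at most $2^p$ charged expansions.
\end{lem}

\begin{proof}
We claim that throughout stage $(p,\ell)$, every depth-$\ell$ cell has count at most $2^{p-\ell}$. This holds when the phase begins. A charged expansion preserves it, since it adds $1$ to an integer count below the quota. Moving to depth $\ell-1$ preserves it, since each new cell has count at most $2\cdot2^{p-\ell}$. Summing over the $2^\ell$ cells proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Greediness follows from Lemma~\ref{lem:kkt}. Let
\[
k=\Bigl\lceil\frac1q\ln\frac{2\min\{L,M\}}\eta\Bigr\rceil,\qquad \ell=\ell(\varepsilon),\qquad p=\ell+\lceil\log_2k\rceil .
\]
Then $2^{p-\ell}\ge k$ and $2^{p+1}\le4Mk$.

\emph{Stage $(p,\ell)$ ends in time.}
By Lemma~\ref{lem:kkt}, step $t$ is charged with conditional probability at least $\kappa_t/2$. These bounds sum to at least $8Mk$. By Lemma~\ref{lem:chernoff}, more than $4Mk$ of the first $N$ steps are charged, except with probability $e^{-Mk}\le\eta/2$. By Lemma~\ref{lem:budget}, phases $0,\dots,p$ contain fewer than $2^{p+1}$ charged steps. Outside the exceptional event, stage $(p,\ell)$ therefore ends by step $N$.

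\emph{The corridor is traversed when the stage ends.}
For each depth-$\ell$ cell $Q$ that meets some $C_i$ with $i<L$, let $i(Q)$ be the largest such index. Since $Q$ has diameter at most $\varepsilon$, we have $Q\subseteq U_{i(Q)}$.

Suppose the stage ends with $C_L$ unreached. Let $i<L$ be the largest index for which $C_i$ is reached at that moment, and let $Q$ be the cell of a node in $C_i$. Then $Q\subseteq U_i$ and $i(Q)\ge i$. No node is active, so at least $k$ expansions have been made from $Q$. No expansion so far has produced a state in any $C_j$ with $j>i$. Hence both $F(U_i,i)$ and $F(Q,i(Q))$ occur.

There are $L$ events of the first kind and at most $M$ of the second. Applying \eqref{eq:fail} to the smaller family bounds the probability by $\min\{L,M\}e^{-qk}\le\eta/2$. Adding the two failure probabilities proves the theorem.
\end{proof}

\subsection{Optimality}\label{app:lower}

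To hide a transition from a planner that chooses its own actions, we divide an interval of actions into $J$ equal \emph{pieces} and assign their outcomes independently. The resulting MDP is deterministic. We let $J\to\infty$ with all other parameters fixed.

\begin{lem}\label{lem:needle}
Consider a site MDP in which the site $g$ is unreachable. Let $W$ be a set of sites at which a planner makes an expected total of at most $B$ expansions in $N$ steps. Alter the MDP by choosing $x\in W$ uniformly and redirecting each piece at $x$ to $g$ independently with probability $\theta\le1/2$. Then the planner misses $g$ in the altered MDP with probability at least $\exp(-2\theta B/|W|)$.
\end{lem}

\begin{proof}
Fix the planner's randomness, and let $N_x$ be the number of expansions at $x$ in the unaltered run. If $x$ is chosen, then with probability at least $(1-\theta)^{N_x}$ no piece tried there is redirected, and the two runs coincide. Average over $x$ and the planner's randomness, and apply Jensen's inequality.
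\end{proof}

The horizon term rests on the following game. There are $R$ infinite binary trees. Each vertex is independently \emph{fertile} with probability $1/2$. A \emph{pull} at a fertile vertex independently succeeds with probability $\theta\in(0,1/2]$, and a success names a uniformly random child. Pulls at other vertices fail. Initially the roots are \emph{known}, and a success makes both children known. An explorer pulls known vertices adaptively and observes only the outcomes.

\begin{lem}\label{lem:forest}
If the explorer makes at most $n$ pulls, then for every $h>1$ the final number $D$ of known vertices satisfies
\[
\E D\le R\sqrt h+\frac{8\theta n}{\ln h}.
\]
\end{lem}

\begin{proof}
Let $r=\lfloor\ln h/(4\theta)\rfloor$ and $a=(1-\theta)^r\ge h^{-1/2}$. Sample in advance the data $\xi_x$ of each vertex $x$, namely its fertility and its list of outcomes. Call $x$ \emph{quick} if one of its first $r$ outcomes is a success. This has probability $(1-a)/2$.

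The run does not consult $\xi_x$ before $x$ is known, so the event that $x$ becomes known is independent of $\xi_x$. The expected number of known quick vertices is therefore $\frac{1-a}{2}\E D$.

Let $H_x$ be the event that $x$ is not quick and is pulled at least $r+1$ times. Let $H'_x$ be the event that $x$ is pulled at least $r+1$ times in the run where all its outcomes are replaced by failures. Then $H'_x$ is independent of $\xi_x$, and $H_x=H'_x\cap\{x\text{ not quick}\}$. Hence
\[
\Pr(H_x,\ x\text{ fertile})=\tfrac a2\Pr(H'_x)=\tfrac{a}{1+a}\Pr(H_x)\le a\Pr(H_x).
\]
At most $n/(r+1)$ of the events $H_x$ occur. A vertex with an observed success is either known and quick, or fertile with $H_x$ occurring. Each such vertex makes two vertices known, so
\[
\E D\le R+(1-a)\E D+\frac{2an}{r+1}.
\]
Since $D\le R+2n$, we may rearrange to get $\E D\le R/a+2n/(r+1)$. The bounds on $a$ and $r$ give the claim.
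\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use site MDPs. Here $Z\ge4$ and $M/(12\sqrt d)^d\le Z\le M$. With our value estimates, a $\lambda$-greedy planner selects a non-root node at step $t$ with probability at most $\min\{1,\lambda_t/\Delta\}\le2\kappa_t$, where the minimum is $1$ if $\Delta=0$. In every site MDP, it thus makes at most $B:=2\Lambda(N)$ non-root expansions in expectation. Call an MDP \emph{admissible} if it has a trajectory as in the theorem.

Both constructions begin with a \emph{top tree}: a complete binary tree of sites rooted at $s_0$, with $R\ge2$ leaves. At its internal sites, the two halves of the action space lead to the two children.

\textbf{The confidence term.}
Let $R$ be the largest power of two with $2R\le Z$, so $R>Z/4$. Let $g$ be an unused site. Apply Lemma~\ref{lem:needle} to the leaves, with pieces covering $[0,1]$ and $\theta=2q$. As $J\to\infty$, the exit has measure at least $q$ with probability tending to $1$. The MDP is then admissible, because $\log_2R+1\le L$. It follows that $\eta\ge\exp(-4qB/R)$, and so
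\begin{equation}\label{eq:conf}
B\ge\frac{Z}{16q}\ln\frac1\eta .
\end{equation}

\textbf{The horizon term.}
Let $h=\lfloor\min\{L/2,\sqrt{Z/12}\}\rfloor$, and suppose for now that $h\ge1024$. Let $R$ be the largest power of two with $6Rh\le Z$, and put $\mu=Rh$. Then $\mu>Z/12$ and $R\ge h$. Besides the $2R-1$ sites of the top tree, reserve a \emph{pool} of $4\mu$ sites, one of which is $g$.

Grow a forest whose generation $0$ consists of the $R$ leaves. Each vertex of generation less than $h$ is independently fertile with probability $1/2$, and has two children if fertile and none otherwise. Let $Y$ be the total size of generations $1,\dots,h$. Generation $j$ has mean $R$ and variance $Rj$. Hence $\E Y=\mu$ and $\operatorname{Var}Y\le Rh^3\le\mu^2$, so $\E Y^2\le2\mu^2$.

If $Y\le4\mu$, place these $Y$ vertices in the pool by a uniformly random injection. At a fertile vertex, each piece of $[0,1]$ independently leads to the first child with probability $2q$, to the second with probability $2q$, and back to the vertex otherwise. Let $G$ be the event that $Y\le4\mu$ and $g$ is used. Then
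\[
\Pr(G)=\frac{\E[Y\mathbf 1\{Y\le4\mu\}]}{4\mu}\ge\frac{\mu-\E Y^2/(4\mu)}{4\mu}\ge\frac18 .
\]
On $G$, the path to $g$ has length at most $\log_2R+h\le L$. Given $G$, the MDP is therefore admissible with probability tending to $1$ as $J\to\infty$.

Stop the planner before it exceeds $4B$ non-root expansions. By Markov's inequality, it still succeeds on each admissible MDP with probability at least $1-\eta-\frac14\ge\frac12$. Thus
\begin{equation}\label{eq:succ}
\Pr(Y\le4\mu\text{ and the stopped planner reaches }g)\ge\tfrac1{16}-o(1).
\end{equation}

An explorer in the game with $\theta=4q$ can simulate the stopped planner using at most $4B$ pulls. It pulls a vertex when the planner tries a new piece at a forest vertex of generation less than $h$. It answers repeated pieces from memory, and all other transitions are known to it. When a vertex of positive generation is first shown to the planner, the explorer assigns it a uniformly random unused pool site, stopping if none remains. Conditional on any forest with $Y\le4\mu$, the planner's observations have the same law as in the real MDP.

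At most $D$ pool sites are assigned. Each of the first $2\mu$ assignments equals $g$ with conditional probability at most $1/(2\mu)$. By Markov's inequality and Lemma~\ref{lem:forest}, the left side of \eqref{eq:succ} is at most
\[
\Pr(D>2\mu)+\frac{\E D}{2\mu}\le\frac{\E D}{\mu}\le\frac1{\sqrt h}+\frac{128qB}{\mu\ln h}.
\]
This does not depend on $J$. Since $h^{-1/2}\le1/32$, we obtain
\begin{equation}\label{eq:hor}
B\ge\frac{\mu\ln h}{4096\,q}\ge\frac{Z\ln h}{49152\,q}.
\end{equation}

\textbf{Combining the terms.}
By the choice of $h$, we have $\min\{L,M\}\le C_d(h+1)^2$ for a constant $C_d$. Also $\ln(1/\eta)\ge\ln4$. If $h<1024$, the theorem follows from \eqref{eq:conf} alone. Otherwise it follows by adding \eqref{eq:conf} and \eqref{eq:hor}.
\end{proof}

\subsection{Metric spaces}\label{app:metric}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
\textbf{Part 1.}
Greediness follows from Lemma~\ref{lem:kkt}. Let $m=m(\varepsilon)$, $k=\lceil q^{-1}\ln(2L/\eta)\rceil$ and $j=\lceil\log_2k\rceil$. Let $p$ be the least integer with $2^p>m2^j$. Then $p>j$ and $2^p\le4K$. Phases $0,\dots,p$ contain at most $(p+1)2^{p+1}\le8K\log_2(8K)$ charged expansions. By Lemmas~\ref{lem:kkt} and~\ref{lem:chernoff}, they end by step $N$, except with probability at most $e^{-k}\le\eta/2$.

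Fix a cover of the reachable states by $m$ sets of diameter at most $\varepsilon$. In stage $j$ of phase $p$, one of these sets receives more than $2^j$ charged expansions. Just before the last of them, the selected node has $2^j$-novelty at most $\varepsilon$. That node is active, so every node has $2^j$-novelty at most $\varepsilon$.

Suppose $C_L$ is unreached at that moment, and let $i$ be the largest index with $C_i$ reached. The novelty bound at a node in $C_i$ shows that at least $k$ expansions have been made from $U_i$. All of them missed $C_{i+1}$, so $F(U_i,i)$ occurs. By \eqref{eq:fail}, this has probability at most $Le^{-qk}\le\eta/2$.

\textbf{Part 2.}
Fix an integer $H\ge2$. Put $\varepsilon_{-1}=1/2$ and $\varepsilon_i=2^{-i-3}\varepsilon_{i-1}$. For $0\le i\le H$, divide $[\varepsilon_{i-1}/2,\varepsilon_{i-1}]$ into $2^i$ intervals of length $4\varepsilon_i$. Their midpoints are the sites of level $i$, and each has a ball of radius $\varepsilon_i$. These balls are disjoint, so we can define site MDPs as before, and Lemma~\ref{lem:needle} applies unchanged.

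Arrange the levels as a complete binary tree rooted at $s_0$. Actions in $[0,\frac14)$ and $[\frac14,\frac12)$ lead to the two children. Let $g=1$, which is unreachable. Put $K_H=2^{H+6}\ln(2H(H+1))$. Let $B_j$ be the expected number of expansions at level $j$ in the first $f(K_H)$ steps in this MDP.

For $1\le j\le H$, let $q_j=2^{j-H-3}$. Apply Lemma~\ref{lem:needle} to level $j$, with pieces covering $[\frac12,1]$ and $\theta=4q_j$. With probability tending to $1$ as $J\to\infty$, the exit has measure at least $q_j$. The sites on the path to $g$ then form an $(\varepsilon_j,q_j)$-corridor of length $j+1$.

All levels beyond $j$ lie in $[0,\varepsilon_j]$, so $m(\varepsilon_j)\le2^{j+1}+1\le2^{j+2}$. With $\eta=1/H$, this corridor has $K\le K_H$. The assumed guarantee and Lemma~\ref{lem:needle} give
\[
1/H\ge\exp(-8q_jB_j/2^j)=\exp(-2^{-H}B_j).
\]
Thus $B_j\ge2^H\ln H$ for each $j$. All the $B_j$ refer to the same unaltered MDP, so
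\[
f(K_H)\ge\sum_{j=1}^HB_j\ge H2^H\ln H=\Omega(K_H\log K_H).
\]
Since $f$ is nondecreasing and $K_{H+1}/K_H$ is bounded, the bound extends to all large $K$.
\end{proof}

\end{document}
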